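# On the Magnitude of Posterior Means Under Cauchy and Student-$t$ Priors in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression with independent Cauchy priors, Ghosh, Li and Mitra (2018) characterized when posterior means exist, and observed that they can be unusually large even then. We determine how large they can be when the predictors are binary. Suppose there are $n$ observations and at most $p$ coefficients, with $p\le n$ and $p/\log n\to\infty$. Let the priors be independent Student-$t$ distributions with fixed degrees of freedom $\nu$ and scales in a fixed compact range. We prove that the largest finite posterior mean is $\exp\{(1+o(1))L\}$, where

$$L=\min\left\{\frac p2\log p,\ \sqrt{\frac{\log n}{2\nu}\Big(n\log 2+\frac p2\log n\Big)}\right\}.$$

For Cauchy priors and $p=n$ this equals $n^{(1/2+o(1))\sqrt n}$, whereas normal priors never give more than $O(\sqrt n)$. The upper bound extends to every finite posterior moment of fixed order. The rate is attained by completely separated data without solitary separators, and also by data with no separation at all. We find the corresponding sharp rate for the posterior mode. We also give a dataset with 2000 observations and 40 centered binary predictors for which a default Cauchy posterior mean exists and exceeds $4\times10^7$ in absolute value.

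## 1 Introduction

One purpose of a weakly informative prior in logistic regression is to keep the coefficients on a plausible scale. The need is clearest under separation, when the maximum likelihood estimate is infinite (Albert and Anderson 1984). Gelman et al. (2008) proposed a default that centers the binary predictors and places independent Cauchy priors on the coefficients. The resulting posterior is proper and has a finite mode, but it can inherit the heavy tails of the prior (Rainey 2016).

Theoretical work on this default has concentrated on whether posterior summaries are finite. Ghosh, Li and Mitra (2018) proved that the posterior mean of a coefficient exists exactly when its predictor is not a solitary separator. Pham and Pham (2021) studied existence for other classes of priors. Recently Karakuş and Eyüpoğlu (2026) found the posterior tail index of every linear functional under independent priors with polynomial tails, and so decided which moments of any order exist. Their tail bounds hold up to constants that depend on the dataset.

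Finiteness says little about scale. Ghosh, Li and Mitra (2018) found a posterior mean of about 10 in the SPECT data, which have 22 binary predictors, and regarded it as unusually large on the logit scale. They advised using normal priors under separation, or $t_7$ priors when robustness matters, and considered Cauchy priors a good default otherwise. For binary predictors, their existence proof bounds the mean by a polynomial in $n$ and $p$ divided by the marginal likelihood, and this bound can be exponential in $n$. Three questions remain. How far can the bound be lowered? How much does a $t_7$ prior help? Does the absence of separation give any protection?

We answer these questions in the worst case over binary designs with $p\le n$ and $p/\log n\to\infty$. The bound can be lowered to the rate in the abstract, and the constant in the exponent is exact. For $p\ge\sqrt n$, moving from Cauchy to $t_7$ priors only divides the exponent by $\sqrt7$. Excluding separation does not change the exponent to first order. We know of no earlier result that determines even the order of this exponent.

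The closest results on magnitude come from threshold logic. A threshold function of $p$ binary inputs can be realized with integer weights at most $p^{(1/2+o(1))p}$ (Muroga, Toda and Takasu 1961), and such weights are sometimes necessary (Håstad 1994; Alon and Vũ 1997). We use the classical determinant argument behind the first fact, and the matrices of Alon and Vũ are a building block of our examples. Those results concern the smallest point of a polyhedron. A posterior mean also depends on volume, which can favor much larger points, and on how much prior improbability $n$ observations can overcome. Our main technical step is a bound for heavy tailed product measures restricted to polyhedra that controls the volume effect.

In Section 2 we review the existence results and state our theorems for moments, medians and modes. In Section 3 we work through an explicit dataset, and in Section 4 we discuss the implications. The theorems are proved in the Appendix.

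## 2 Magnitude of Posterior Means Under Student-$t$ Priors

We first fix notation and recall what is known about existence. We then give matching upper and lower bounds, and finally turn to posterior modes and normal priors.

### 2.1 A Review of Separation and Existence

Let $y_i\in\{0,1\}$ be the responses, $\mathbf x_i^T$ the rows of the design matrix $\mathbf X$, and $\mathbf z_i=(2y_i-1)\mathbf x_i$. With $\Lambda(t)=1/(1+e^{-t})$, the likelihood is

$$p(\mathbf y\mid\boldsymbol\beta)=\prod_{i=1}^n\Lambda(\mathbf z_i^T\boldsymbol\beta).$$

We write $p(\mathbf y)$ for the marginal likelihood. The coefficients have independent $t_\nu(0,\sigma_j)$ priors, where $\nu>0$ is fixed and the $\sigma_j$ lie in a fixed compact subset of $(0,\infty)$. The prior densities therefore satisfy

$$C^{-1}(1+|t|)^{-\nu-1}\le f_j(t)\le C(1+|t|)^{-\nu-1}.\tag{1}$$

The default of Gelman et al. (2008) has $\nu=1$, scale 10 for the intercept $\beta_1$, and scale 2.5 otherwise.

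The data are *separated* if some $\boldsymbol\beta\ne0$ has $\mathbf z_i^T\boldsymbol\beta\ge0$ for all $i$. They are *completely separated* if all these inequalities can be made strict. Column $j$ is a *solitary separator* if a separating $\boldsymbol\beta$ can be supported on coordinate $j$ alone.

Posterior moments of order less than $\nu$ always exist, because the likelihood is bounded. Without separation the likelihood decays exponentially in $\|\boldsymbol\beta\|$, so all moments exist. For $\nu=1$, Theorem 1 of Ghosh, Li and Mitra (2018) states that $E(|\beta_j|\mid\mathbf y)<\infty$ if and only if column $j$ is not a solitary separator.

### 2.2 The Largest Finite Posterior Mean

**Definition 1.** A *binary dataset of size $(n,p)$* has $n$ observations and at most $p$ columns. The first column consists of ones. The others are 0/1 indicators, either all uncentered or all centered at their sample means.

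Our limits are taken as

$$n\to\infty,\qquad p\le n,\qquad p/\log n\to\infty,\tag{2}$$

and $o(1)$ terms are uniform over datasets. Put

$$B=n\log2+\frac p2\log n,\qquad L=\min\left\{\frac p2\log p,\ \sqrt{\frac{B\log n}{2\nu}}\right\}.$$

**Theorem 1.** *Assume (2) and fix $\gamma>0$. For every binary dataset of size $(n,p)$ and every $j$, either $E(|\beta_j|^\gamma\mid\mathbf y)=\infty$ or*

$$E(|\beta_j|^\gamma\mid\mathbf y)^{1/\gamma}\le e^{(1+o(1))L}.$$

Theorem 1 is proved in Appendices B and C. The next theorem shows that it is sharp, and that the large values can carry almost all of the posterior mass.

**Theorem 2.** *Assume (2). With either centered or uncentered coding, there are binary datasets of size $(n,p)$ of each of the following kinds:*

*(a) completely separated, with no solitary separator;*

*(b) not separated;*

*such that, for some $j$ and some $R=e^{(1-o(1))L}$,*

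$$P(\beta_j\ge R\mid\mathbf y)\to1.$$

*Moreover, $E(\beta_j\mid\mathbf y)\ge R$ whenever this mean exists. It exists in case (b) for all $\nu$, and in case (a) for $\nu\ge1$.*

**Corollary 1.** *Under (2), the supremum of the finite values of $|E(\beta_j\mid\mathbf y)|$ over all $j$ and all binary datasets of size $(n,p)$ is $e^{(1+o(1))L}$. The same holds for posterior medians. Both statements remain true when only datasets without separation are allowed.*

Theorem 2 and Corollary 1 are proved in Appendix D.

The formula has a simple interpretation. A binary design can force $k$ coefficients to have logarithms spread evenly between $0$ and $(k/2)\log k$. The prior probability of such a configuration is about $\exp(-\nu k^2\log k/4)$, and the data can overcome a factor of about $e^{-B}$. The largest affordable $k\le p$ gives $L$.

**Remark 1.** Three ranges of $p$ are worth recording.

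| Number of coefficients | $L$, to first order |
|---|---|
| $\log n\ll p\le\sqrt{8n\log2/(\nu\log n)}$ | $(p/2)\log p$ |
| $\sqrt n\le p\ll n/\log n$ | $\sqrt{(\log 2)\,n\log n/(2\nu)}$ |
| $p=n$ | $\tfrac12\sqrt{n/\nu}\,\log n$ |

In the first range the rate is the same as for the weights of threshold functions, so the prior has no first order effect.

**Remark 2.** Some restriction on the predictors is needed. Under Cauchy priors, let a continuous column that is not a solitary separator converge to one that is. Fatou's lemma shows that $E(|\beta_j|\mid\mathbf y)$ tends to infinity through finite values, with $n$ and $p$ fixed.

### 2.3 Extensions to Posterior Modes and Normal Priors

The posterior mode always exists, and it is the summary reported by Gelman et al. (2008). Volume plays no part in its definition, which changes the rate. Put

$$\widehat L=\min\left\{\frac p2\log p,\ \sqrt{\frac{(\log2)\,n\log n}{2(\nu+1)}}\right\}.$$

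**Theorem 3.** *Under (2), the supremum of $\|\widehat{\boldsymbol\beta}\|_\infty$ over binary datasets of size $(n,p)$ and their global posterior modes $\widehat{\boldsymbol\beta}$ is $e^{(1+o(1))\widehat L}$. This rate is attained by datasets of both kinds in Theorem 2.*

The proof is in Appendix E.

**Remark 3.** Under independent $N(0,\sigma_j^2)$ priors, every design satisfies

$$|E(\beta_j\mid\mathbf y)|\le\sigma_j\big(\sqrt{2n\log2}+\sqrt p\big).\tag{3}$$

To see this, rescale so that all $\sigma_j=1$. Comparison with $\boldsymbol\beta=0$ gives $\|\widehat{\boldsymbol\beta}\|_2^2\le2n\log2$. The negative log posterior $U$ satisfies $\nabla U(\boldsymbol\beta)^T(\boldsymbol\beta-\widehat{\boldsymbol\beta})\ge\|\boldsymbol\beta-\widehat{\boldsymbol\beta}\|_2^2$. By a standard integration by parts, the left side has posterior mean equal to the number of coefficients.

## 3 A Constructed Dataset

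The effect is visible at moderate sample sizes. The following example uses the default Cauchy priors and a classical triangular 0/1 matrix whose inverse contains the Fibonacci numbers $F_1=F_2=1,F_3=2,\dots$ (see Graham and Sloane 1984).

There are 40 binary predictors and 41 covariate patterns. In pattern $t$, for $1\le t\le40$, the predictors equal to one are those numbered $t,t-1,t-3,t-5,\dots$. The response is 1 for odd $t$ and 0 for even $t$. Pattern 0 has all predictors zero and response 0.

Give pattern $t$ the weight $F_{40-t}$ for $1\le t\le39$, pattern 40 the weight 1, and pattern 0 the weight $F_{38}$. The weights sum to $2F_{40}$. Rescale them to sum to 1959 and round up to obtain the number of copies of each pattern. Add copies of pattern 0 until $n=2000$, and center the predictors.

Each centered predictor takes some nonzero value under both responses. Hence there is no solitary separator, and all posterior means exist.

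Let $\alpha$ be the linear predictor of pattern 0, and put $u_t=(-1)^{t-1}\beta_{t+1}$. The signed linear predictors $\mathbf z_i^T\boldsymbol\beta$ are

$$\zeta_0=-\alpha,\qquad \zeta_t=(-1)^{t-1}\alpha+u_t-u_{t-1}-u_{t-3}-\cdots.$$

Their sum with the original weights is $u_{40}$, by the identities $F_{2i}=F_1+F_3+\dots+F_{2i-1}$ and $F_{2i+1}=1+F_2+F_4+\dots+F_{2i}$. Since $\Lambda(t)\le\min(1,e^{t/2}/2)$,

$$p(\mathbf y\mid\boldsymbol\beta)\le2^{-1959}\exp\{1959\,u_{40}/(4F_{40})\}.$$

Thus $\exp\{-1959u_{40}/(4F_{40})\}$ has posterior mean at most $2^{-1959}/p(\mathbf y)$, and Jensen's inequality gives

$$E(u_{40}\mid\mathbf y)\ge4F_{40}\{\log2+(\log p(\mathbf y))/1959\}.\tag{4}$$

To bound $p(\mathbf y)$, put $a_t=48\cdot3^{t-1}$ and integrate over $-7\le\alpha\le-5$ and $a_t\le u_t\le2a_t$. The change from $\beta_1$ to $\alpha$ has Jacobian one. There are three factors.

- Every $\zeta_t$ is at least 5, so the likelihood exceeds $e^{-14}$.
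- The interval for $u_t$ has prior probability at least $1/(3a_t)$. The product of these is $144^{-40}3^{-780}>e^{-1056}$.
- We have $|\beta_1|+10\le48\cdot3^{40}$, so the intercept contributes at least $(48\cdot3^{40})^{-2}>e^{-96}$.

Hence $p(\mathbf y)>e^{-1166}$. Substituting $F_{40}=102{,}334{,}155$ in (4) yields

$$|E(\beta_{41}\mid\mathbf y)|>4\times10^7.$$

With normal priors of the same scales, (3) bounds this mean by 148.

## 4 Discussion

For binary designs in the range (2), a posterior moment of fixed order is either infinite or bounded at an explicit rate, and that rate cannot be improved to first order in the exponent. Checking for solitary separators therefore gives a guarantee on Cauchy posterior means that is subexponential in $n$. The guarantee is still larger than every power of $n$.

These results support the preference of Ghosh, Li and Mitra (2018) for normal priors when the scale of the coefficients is a concern. They also limit what can be guaranteed for the alternatives. Using a $t_7$ prior, reporting the median or global mode, and verifying that the data are not separated all leave the worst case superpolynomial.

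Our datasets are built to be extreme, and we make no claim that they are typical. The theorems concern the logit link and do not cover $p>n$.

## Appendix: Proofs

Appendix A collects elementary facts, and Appendix B proves three lemmas about polyhedra. Appendices C, D and E prove Theorems 1, 2 and 3. Throughout, $n\ge2$. Constants $c,C>0$ may depend on the prior and on parameters declared fixed, but never on $n$, $p$ or the data. For standard facts about polyhedra, see Schrijver (1986).

### A Preliminaries

For $cn\le\Gamma\le Cn\log n$, put $k=\min\{p,\lfloor(8\Gamma/\log n)^{1/2}\rfloor\}$. Under (2) we have $\log n=o(k)$, $k=O(\sqrt n)$, and

$$\frac k2\log k\sim\min\Big\{\frac p2\log p,\sqrt{\tfrac12\Gamma\log n}\Big\},\qquad \frac{k^2\log k}{4}\le(1+o(1))\Gamma.\tag{A.1}$$

The last relation is an asymptotic equality when $k<p$. The minimum equals $L$ for $\Gamma=B/\nu$, and $\widehat L$ for $\Gamma=n\log2/(\nu+1)$.

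Call a matrix *$n$-integral* if its entries lie in $[-1,1]$ and all its minors lie in $n^{-1}\mathbb Z$. Binary designs are $n$-integral. Indeed, a square submatrix of a centered design is $M-\mathbf 1\bar{\mathbf x}^T$ with $M$ and $n\bar{\mathbf x}$ integral, and its determinant is $\det M-\bar{\mathbf x}^T\operatorname{adj}(M)\mathbf 1$. The property survives sign changes of rows or columns, repetition of rows, and the addition of zero or unit rows.

If $A$ is $n$-integral, Cramer's rule and Hadamard's inequality show that every vertex $b$ of $\{b\in\mathbb R^j:Ab+\mathbf c\ge0\}$ satisfies

$$\|b\|_\infty\le n\,j^{j/2}\|\mathbf c\|_\infty.\tag{A.2}$$

Finally, $\log\Lambda(t)\ge-\log2+t/2-t^2/8$. For a binary design with $p$ columns, the average log likelihood over the cube $[-n^{-1/2},n^{-1/2}]^p$ is therefore at least $-n\log2-p/24$. The prior density on this cube is at least $c^p$. Jensen's inequality gives

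$$p(\mathbf y)\ge e^{-B-O(p)}=e^{-(1+o(1))B}.\tag{A.3}$$

### B Heavy Tailed Measures on Polyhedra

The first lemma extends (A.2) to minimizers of a nonlinear objective, which need not be vertices.

**Lemma 1.** *Fix an integer $r\ge1$ and a number $R\ge1$, and let $j\le n$. Let $\mathcal P$ be a nonempty polyhedron of points $(b,\xi)\in\mathbb R^j\times\mathbb R^r$ defined by $A_1b+A_2\xi+\mathbf c\ge0$. Assume that $A_1$ is $n$-integral, $A_2$ has entries in $\{0,\pm1\}$, and $\|\mathbf c\|_\infty\le2$. Put $\xi_0=1$, and assume $\xi_0\le\xi_1\le\dots\le\xi_r$ on $\mathcal P$. Let $v_1,\dots,v_r>0$ satisfy $\max v_q\le R\min v_q$. Then*

$$\varphi(\xi)=\sum_{q=1}^rv_q\log(\xi_q/\xi_{q-1})$$

*attains its minimum on $\mathcal P$, and every minimizer has $\xi_r\le n^Cj^{j/2}$.*

*Proof.* The projection of $\mathcal P$ onto $\xi$ is closed and $\varphi\ge(\min v_q)\log\xi_r$, so the minimum is attained. Fix a minimizer.

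Take the inequalities that are tight there and make them a homogeneous linear system, by treating $\xi_0$ as a variable that multiplies $\mathbf c$. Let $U\subset\mathbb R^{r+1}$ be the projection of its solution space onto $(\xi_0,\dots,\xi_r)$. A small move in the solution space, followed by division by $\xi_0$, stays in $\mathcal P$. Since $\varphi$ is invariant under scaling, its derivative along $U$ vanishes. The subspace $V=\{(\delta_q/\xi_q)_{q=0}^r:\delta\in U\}$ thus satisfies

$$\mathbf 1\in V,\qquad\sum_{q=1}^rv_q(u_q-u_{q-1})=0\quad\text{for all }u\in V.\tag{B.1}$$

For $I\subset\{0,\dots,r\}$ of size $\dim V$, let $\pi_I(V)\le1$ be the absolute value of the $I$-minor of an orthonormal basis of $V$. We claim that there are $I,J$ with $\pi_I(V),\pi_J(V)\ge c(r,R)>0$ and

$$0\in J,\qquad|I\cap[q,r]|>|J\cap[q,r]|\quad(1\le q\le r).\tag{B.2}$$

Choose a basis $I$ of coordinate functionals on $V$ greedily from $r$ downward, and a basis $J$ greedily from $0$ upward. Then $0\in J$, because $\mathbf 1\in V$. Let $d_-$ and $d_+$ be the dimensions of the projections of $V$ onto $[0,q-1]$ and $[q,r]$. We have

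$$|I\cap[q,r]|-|J\cap[q,r]|=d_++d_--\dim V\ge0.$$

Equality would make $V$ the direct sum of these projections. The indicator of $[q,r]$ would then belong to $V$, and (B.1) would give $v_q=0$. So (B.2) holds, and both minors are positive.

The maximum of $\min(\pi_I,\pi_J)$ over pairs satisfying (B.2) is continuous in $V$. The subspaces satisfying (B.1) for some $v\in[1,R]^r$ form a compact subset of a finite union of Grassmannians. This proves the claim.

By (B.2) and the monotonicity of $\xi$,

$$\xi_r\le\frac{\prod_{q\in I}\xi_q}{\prod_{q\in J}\xi_q}=\frac{\pi_I(U)}{\pi_J(U)}\cdot\frac{\pi_J(V)}{\pi_I(V)}\le C\,\frac{\pi_I(U)}{\pi_J(U)}.$$

In the homogeneous system, keep only a maximal independent set of $b$-columns, and then delete redundant rows. The resulting matrix has full row rank, and its kernel projects bijectively onto $U$. The maximal minors of a basis of a kernel are proportional, up to sign, to the complementary minors of the matrix. So $\pi_I(U)/\pi_J(U)$ is the absolute ratio of the determinants obtained by deleting the columns $I$ and the columns $J$.

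Both determinants have order at most $j+r$. The first is at most $2(j+r)^{(j+r)/2}\le n^Cj^{j/2}$ in absolute value. The second is nonzero, and it omits the column $\mathbf c$ because $0\in J$. Expansion along the columns of $A_2$ shows that it lies in $n^{-1}\mathbb Z$, so its absolute value is at least $1/n$. $\square$

Call $Q=\{b\in\mathbb R^j:Ab+\mathbf c\ge0\}$ *admissible* if the following hold:

- $j\le n$, the matrix $A$ is $n$-integral with at most $3n$ rows, and $\|\mathbf c\|_\infty\le1$;
- the inequalities $b_l\ge0$ are among the rows;
- $Q$ has positive volume and lies in $[a,\infty)^j$ for some $a>0$.

Let $\mu(db)=\prod_lb_l^{-\nu-1}db$, and let $P_Q$ be $\mu$ restricted to $Q$ and normalized. Write $b_{(1)}\ge b_{(2)}\ge\cdots$ for the ordered coordinates.

**Lemma 2.** *Fix $\eta\in(0,1/4)$. For every admissible $Q\subset\mathbb R^j$, every integer $s\in[\eta j,j]$ and every $x>0$,*

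$$P_Q(b_{(s)}\ge x)\le(W/x)^{(1-\eta)\nu s},\qquad W=n^C\big(j^{\,j}s^{(1+1/\nu)s}\big)^{1/(2-2\eta)}.$$

*Proof.* Put $r=\lceil2(\nu+2)/(\nu\eta^2)\rceil$. By summing over dyadic ranges and enlarging $C$, it suffices to prove that for $x\ge2^r$,

$$P_Q(x/2\le b_{(s)}<x)\le n^{Cj}s^{(\nu+1)s^2/2}j^{\nu sj/2}x^{-(1-\eta)\nu s}.\tag{B.3}$$

We cut this event into pieces and compare each piece with a box in $Q$ whose coordinates are controlled by Lemma 1.

**Step 1: levels.** Put $K=x^{1/r}\ge2$. Call the components $h(b)$ of $Ab+\mathbf c$ *forms*; they include the coordinates. A form has level $0$ if $h<1$, level $q\in\{1,\dots,r\}$ if $K^{q-1}\le h<K^q$, and level $r+1$ if $h\ge K^r$.

The hyperplanes $h=K^q$ number at most $3n(r+1)$. They cut $\mathbb R^j$ into at most $n^{Cj}$ open regions, on each of which all levels are constant. Fix a region meeting the event in (B.3), and let $\Omega$ be its intersection with $Q$.

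For $0\le q\le r$, let $N_q$ be the number of coordinates of level greater than $q$. Let $U_q$ be the common kernel of the linear parts of the forms of level at most $q$, and put $D_q=\dim U_q$. Then $D_q\le N_q$ and $N_r<s\le N_{r-1}$. Consequently

$$w_q:=(\nu+1)N_{q-1}-D_q\in[\nu s,(\nu+1)j],\qquad1\le q\le r.$$

Fix $b^*\in\Omega$ and let $\Phi=b^*+U_0$. Let $\mu_\Phi$ have density $\prod_lb_l^{-\nu-1}$ with respect to Euclidean volume on $\Phi$, taken as a unit point mass if $D_0=0$. The coordinates of level 0 are constant on $\Phi$, and we write $\omega$ for their contribution to the density.

**Step 2: an upper bound for $\mu_\Phi(\Omega)$.** Choose $j$ forms with independent linear parts, greedily in order of increasing level. Exactly $D_{q-1}-D_q$ of them have level $q$, for $1\le q\le r$. The $D_r$ forms of level $r+1$ can be chosen among the coordinates.

The chosen forms of positive level give coordinates on $\Phi$. Let $M$ contain all the chosen linear parts and $M_0$ those of level 0. The Jacobian of these coordinates is

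$$|\det M|/\det(M_0M_0^T)^{1/2}\ge n^{-1}j^{-j/2}.$$

A chosen form of level $q\le r$ ranges over an interval of length at most $K^q$. Each chosen coordinate of level $r+1$ contributes at most $\int_x^\infty t^{-\nu-1}dt$. Every other coordinate of level $q\ge1$ is at least $K^{q-1}$. Multiplying these bounds gives

$$\mu_\Phi(\Omega)\le n^{Cj}\omega\,K^{\sum_{q=1}^r\{D_{q-1}-(\nu+1)N_q\}}\le n^{Cj}\omega\,K^{(\nu+2)j-\sum_qw_q}.\tag{B.4}$$

**Step 3: moving the levels.** Let $\mathcal P$ consist of the points $(b,\xi)$ with $1=\xi_0\le\dots\le\xi_r$ such that

- $h(b)=h(b^*)$ for the forms that have level $0$ on $\Omega$;
- $\xi_{q-1}\le h(b)\le\xi_q$ for those of level $q\in\{1,\dots,r\}$;
- $h(b)\ge\xi_r$ for those of level $r+1$.

This polyhedron contains $(b^*,K,\dots,K^r)$, and all its points have $b\in Q\cap\Phi$.

Put $\kappa=(1-\eta/2)\nu s$ and $v_q=w_q-\kappa$. These weights lie in $[\nu\eta^2j/2,(\nu+1)j]$, so Lemma 1 applies. Let $(b,\xi)$ be a minimizer. Comparing it with $(b^*,K,\dots,K^r)$, we obtain

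$$\xi_r\le n^Cj^{j/2},\qquad\prod_{q=1}^r(\xi_q/\xi_{q-1})^{w_q}\le(\xi_r/x)^\kappa K^{\sum_qw_q}.\tag{B.5}$$

Now hold $\xi$ and the coordinates of level at most $r$ fixed. The remaining $N_r<s$ coordinates range over a nonempty polyhedron in the positive orthant, whose constant terms are at most $(j+3)\xi_r$ in absolute value. Move them to a vertex. By (A.2) they are then at most $n^Cs^{s/2}\xi_r$.

**Step 4: a lower bound for $\mu_\Phi(Q)$.** Put $U_{r+1}=\{0\}$. Choose an orthonormal basis of each $U_q\cap U_{q+1}^\perp$, for $0\le q\le r$. Form the box centered at $b$ with half-width $\xi_q/(2j^2)$ along each vector of the $q$th basis.

A form of level $q\ge1$ is affected only by the bases with index less than $q$. On the box it therefore changes by at most $\xi_{q-1}/2$, which is at most half its value. So the box lies in $Q\cap\Phi$, and no coordinate grows by more than a factor $3/2$.

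The volume of the box is $j^{-2D_0}\prod_{q=1}^r(\xi_q/\xi_{q-1})^{D_q}$. On the box, the product of the coordinates of positive level is at most $n^{Cj}s^{s^2/2}\prod_{q=1}^r(\xi_q/\xi_{q-1})^{N_{q-1}}$. Hence

$$\mu_\Phi(Q)\ge n^{-Cj}\omega\,s^{-(\nu+1)s^2/2}\prod_{q=1}^r(\xi_q/\xi_{q-1})^{-w_q}.\tag{B.6}$$

Our choice of $r$ gives $K^{(\nu+2)j}\le x^{\eta\nu s/2}$. By (B.4)–(B.6), the ratio $\mu_\Phi(\Omega)/\mu_\Phi(Q)$ is at most the right side of (B.3). Integrating over the translates of $U_0$ and summing over the $n^{Cj}$ regions proves (B.3). $\square$

Lemma 2 does not control high moments of the few largest coordinates, and those moments may be infinite. The last lemma deals with them.

**Lemma 3.** *Fix $j$ and $\gamma>0$. For every admissible $Q\subset\mathbb R^j$ and every $l$, the moment $E_Q(b_l^\gamma)$ is either infinite or at most $n^C$.*

*Proof.* Triangulate the pointed cone $\{(b,\tau):Ab+\tau\mathbf c\ge0,\ \tau\ge0\}$ using its extreme rays. Up to null sets, this partitions $Q$ into pieces with injective parametrizations

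$$b=v+\sum_mt_mg_m,\qquad t_m\ge0.$$

Here $v$ ranges over a simplex spanned by vertices of $Q$, and the $g_m\ge0$ are extreme recession directions. By (A.2), $0<v_l\le Cn$. Each $g_m$ can be scaled so that its entries are absolute values of minors of $A$, and its nonzero entries then lie in $[1/n,C]$. Thus $b_l$ is within a factor $n^C$ of

$$\tilde b_l=\max\Big\{\min(v_l,1),\ \max_{m:\,g_{ml}>0}t_m\Big\}.$$

Replacing $b$ by $\tilde b$ in both the density and the integrand changes the moment by at most a factor $n^C$ in either direction.

Under the modified law, condition on the piece, on $v$, on the set $\mathcal D=\{m:t_m>1\}$, and on $(t_m)_{m\notin\mathcal D}$. Call $l$ *active* if $g_{ml}>0$ for some $m\in\mathcal D$. For inactive $l$, the value $\tilde b_l\le1$ is now fixed. For active $l$ we have $\tilde b_l=\max\{t_m:m\in\mathcal D,\ g_{ml}>0\}$.

The conditional density on $(1,\infty)^{\mathcal D}$ is proportional to $\prod_{l\text{ active}}\tilde b_l^{-\nu-1}$. It depends only on the zero pattern of $(g_m)_{m\in\mathcal D}$, and for fixed $j$ there are finitely many patterns. If the unconditional moment is finite, the conditional moment is finite almost surely. It is then at most 1 or equal to one of finitely many constants. $\square$

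### C Proof of Theorem 1

Adding zero columns does not affect the other coefficients, so we assume there are exactly $p$ columns. Take $k$ from Appendix A with $\Gamma=B/\nu$. Fix $\epsilon>0$ and an integer $s_0\ge4\gamma/\nu$.

**Step 1: reduction to polyhedra.** We use the usual latent variable representation (as in Albert and Chib 1993). Let $e_1,\dots,e_n$ be independent standard logistic variables, independent of $\boldsymbol\beta$. The posterior is the law of $\boldsymbol\beta$ given the event

$$\mathbf z_i^T\boldsymbol\beta+e_i\ge0\quad\text{for all }i,$$

which has probability $p(\mathbf y)$. Unless stated otherwise, expectations below are conditional on this event, and $\|Y\|_a=(E|Y|^a)^{1/a}$.

Put $b_l=1+|\beta_l|$, $b_{(p+1)}=1$, $e^*=\max_i|e_i|$ and

$$T_j=p\,b_{(j+1)}+e^*.$$

Let $S_j$ index the $j$ largest $b_l$. Let $\mathcal F_j$ be generated by the $e_i$, the signs of all coefficients, the set $S_j$, and the coefficients outside $S_j$. These $\sigma$-fields decrease with $j$, and $T_j$ is $\mathcal F_j$-measurable.

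Given $\mathcal F_j$, the vector $(b_l/T_j)_{l\in S_j}$ is constrained by the $n$ inequalities above and by $b_l\ge b_{(j+1)}$. Together with the redundant inequalities $b_l\ge0$, these almost surely define an admissible polyhedron $Q$. By (1), the conditional density is within a factor $C^j$ of that of $P_Q$.

Suppose $E(|\beta_l|^\gamma\mid\mathbf y)<\infty$. Then $E(b_l^\gamma\mid\mathcal F_{s_0})$ is finite almost surely. It is therefore at most $n^CT_{s_0}^\gamma$, by Lemma 3 when $l\in S_{s_0}$ and trivially otherwise. Since $T_{s_0}\le T_{s_0-1}$ and $\log n=o(L)$, it suffices to show that

$$\|T_{s_0-1}\|_\gamma\le e^{(1+\epsilon+o(1))L}.\tag{C.1}$$

**Step 2: ratios of ordered coefficients.** Let $\max(s_0,\eta j)\le s\le j$. The tail exponent in Lemma 2 is at least $3\gamma$, so

$$E(T_{s-1}^{2\gamma}\mid\mathcal F_j)\le(C^jn^CW\,T_j)^{2\gamma}.$$

Start from $j_0=j\ge s_0$. While $j_i\ge s_0$, apply this inequality at $j_i$ with $s=\max(s_0,\lceil\eta j_i\rceil)$, and set $j_{i+1}=s-1$. The process ends at $s_0-1$ after at most $1+\log j$ steps, and $j_i\le\eta^ij$ until then. Iterated conditioning gives

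$$\log\|T_{s_0-1}/T_j\|_{2\gamma}\le\frac{1+(1+1/\nu)\eta}{2(1-\eta)^2}\,j\log j+Cj+C(1+\log j)\log n.$$

Fix $\eta$ so that the leading coefficient is at most $(1+\epsilon)/2$. For $j\le k$ the other terms are $o(L)$. Define

$$Z=\max_{s_0\le j\le k}k^{-(1+\epsilon)j/2}\,\frac{T_{s_0-1}}{T_j},\qquad Y=\min_{s_0\le j\le k}k^{(1+\epsilon)j/2}\,b_{(j+1)}.$$

Then

$$\|Z\|_{2\gamma}\le e^{o(L)},\qquad T_{s_0-1}\le Z\,(p+e^*)\,Y.\tag{C.2}$$

**Step 3: the prior cost of many large coefficients.** By (A.3), $E(e^{e^*/2})\le Cn/p(\mathbf y)\le e^{2B}$ for large $n$. Hence $\|p+e^*\|_{4\gamma}=O(B)=e^{o(L)}$.

If $k=p$, the term $j=p$ gives $Y\le k^{(1+\epsilon)k/2}$.

If $k<p$, put $\Pi=b_{(1)}\cdots b_{(k)}$. Bounding the minimum by the geometric mean over $s_0\le j<k$ gives

$$Y\le k^{(1+\epsilon)(k+s_0)/4}\,\Pi^{1/(k-s_0)}.$$

Let $\nu'=\nu/(1+\epsilon)$. Summing over subsets of size $k$ shows that the prior mean of $\Pi^{\nu'}$ is at most $(Cp)^k$. Its posterior mean is thus at most $(Cp)^k/p(\mathbf y)\le e^{(1+o(1))B}$. For large $n$ we have $4\gamma\le\nu'(k-s_0)$, and so

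$$\log\|Y\|_{4\gamma}\le(1+\epsilon+o(1))\Big(\frac{k\log k}4+\frac B{\nu k}\Big).$$

In both cases (A.1) gives $\|Y\|_{4\gamma}\le e^{(1+\epsilon+o(1))L}$. Hölder's inequality applied to (C.2) proves (C.1). Since $\epsilon$ was arbitrary, the theorem follows. $\square$

### D Proof of Theorem 2 and Corollary 1

Fix $\epsilon\in(0,1/2)$, let $n$ be large, and take $k$ from Appendix A with $\Gamma=B/\nu$. The dataset has a *base*, which strongly favors a positive value of one coefficient $u_0$. It is followed by *stages*, each of which amplifies the output of the one before.

**Step 1: two matrices.** Put $\tau=\lfloor\log k\rfloor$ and $m=\lfloor(1-\epsilon)k/\tau\rfloor-5$. Alon and Vũ (1997) proved that the largest absolute entry of $M^{-1}$, over invertible $m\times m$ matrices $M$ with 0/1 entries, is $m^{(1/2+o(1))m}$.

Take an extremal $M$. Order its columns so that the first row $h^T$ of $M^{-1}$ has the largest $\ell_1$ norm, and call this norm $H$. Then $\log H\sim(m/2)\log m$. Because $h^TM=(1,0,\dots,0)$, some $h_i$ is positive. Some $h_i$ is also negative, since otherwise every $h_i\le1$ and $H\le m$.

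Let $g$ be the largest number of the form $2^a-1$ not exceeding $p/\log p$, and put $d=(g+1)/2$. Let $G_0$ be the 0/1 matrix of inner products modulo 2 between the nonzero vectors of $\{0,1\}^a$. Its row and column sums are $d$, and $G_0G_0^T=(d/2)(I+\mathbf 1\mathbf 1^T)$.

Let $N$ be the largest multiple of $g$ with

$$2N+3+\tau(m+5)\le(1-\epsilon/2)p.$$

Then $N\ge\epsilon p/5$, and $d$ and $m$ are $o(N)$. Let $G$ be the $N\times N$ block diagonal matrix with blocks $G_0$, so that $(\det G)^2\ge(g/4)^N$. Put $\rho=\lfloor(1-\epsilon/4)n/(2N)\rfloor\ge1$.

**Step 2: the observations.** Let $\alpha$ be the linear predictor when all indicators are zero. It equals $\beta_1$ without centering and $\beta_1-\sum_{l\ge2}\bar x_l\beta_l$ with centering. Replacing $\beta_1$ by $\alpha$ has Jacobian one.

We write an observation as $\pm(\sum_{l\in S}\beta_l)$. Here $S$ is the set of indicators equal to one, and the sign is $+$ for $y=1$ and $-$ for $y=0$. Its signed linear predictor is $\pm(\alpha+\sum_{l\in S}\beta_l)$. Each observation receives a weight.

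The base has coefficients $w^+,w^-\in\mathbb R^N$, $v_0$ and $u_0$, and the following observations.

| Observation | Weight |
|---|---|
| $+(Gw^+)_i$ and $-(Gw^-)_i$, for $i\le N$ | $\rho$ each |
| $-(\mathbf 1^Tw^++v_0)$ and $+(\mathbf 1^Tw^-+v_0+u_0)$ | $d\rho$ each |

Stage $t$, for $1\le t\le\tau$, has input $u=u_{t-1}$ and its own new coefficients $w\in\mathbb R^m$ and $v_1,\dots,v_5$. Its output is $u_t=w_1$. With $\lambda_t=d\rho H^{-t}$, its observations are as follows.

| Observation | Weight |
|---|---|
| $-(u+v_1)$ | $\lambda_t\sum_{h_i\ge0}h_i$ |
| $+((Mw)_i+v_1)$, for $h_i\ge0$ | $\lambda_th_i$ |
| $-((Mw)_i+u)$, for $h_i<0$ | $-\lambda_th_i$ |
| $+(u+v_2)$, $-(v_2+v_3)$, $+(u+v_3+v_4)$, $-(v_4+v_5)$ | 0 |
| $-((Mw)_i+v_4)$, for $h_i\ge0$ | 0 |
| $+((Mw)_i+v_5)$, for $h_i<0$ | 0 |

Apart from $\alpha$, the weighted sum of the base is $\lambda_0u_0$, and that of stage $t$ is $\lambda_tu_t-\lambda_{t-1}u_{t-1}$. The terms in $\alpha$ cancel within the base, and the stages have total weight at most $4d\rho$. Add an observation with $S=\emptyset$, choosing its sign $\varsigma$ and a weight at most $4d\rho$ so that $\alpha$ cancels altogether. Then

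$$\sum(\text{weight})\times(\text{signed linear predictor})=\lambda_\tau u_\tau.\tag{D.1}$$

Include each observation $\max(1,\lceil\text{weight}\rceil)$ times. For case (b), include two *extra* observations: $-(u_0)$, and the observation with $S=\emptyset$ and sign $-\varsigma$. The number of rows so far is

$$2N\rho+O(d\rho+k)\le(1-\epsilon/4+o(1))n.$$

Fill up to $n$ rows with copies of a base observation. The number of columns is $2N+3+\tau(m+5)\le p$.

**Step 3: the type of separation.** Every indicator is nonconstant and equals one under both responses, and both responses occur. So there is no solitary separator in either coding.

Define a reference point as follows. In the base take $w^\pm=\pm2\cdot\mathbf 1$, $v_0=-5N$ and $u_0=10N$. In each stage take

$$(v_1,\dots,v_5)=(-1.1,-0.9,0.8,-1.7,1.6)\,u,$$

with $(Mw)_i=1.5u$ for $h_i\ge0$ and $(Mw)_i=-1.5u$ otherwise. The outputs are then $u_t^*=10N(1.5H)^t$, and all coefficients of stage $t$ are at most $u_t^*$ in absolute value. Every signed sum listed for stage $t$ is at least $u_{t-1}^*/10$.

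Let $\mathcal B$ be the box in which

- each base coefficient is within 1 of its reference value;
- each coefficient of stage $t$ is within $u_{t-1}^*/(20(m+3))$ of its reference value;
- $d/4\le\varsigma\alpha\le d/2$.

On $\mathcal B$, all signed sums in the two tables are at least $d$. So every signed linear predictor is at least $d/4$, except for the two extra observations. This proves complete separation in case (a).

In case (b), suppose all signed linear predictors are nonnegative. The extra observations force $\alpha=0$ and $u_0\le0$. A positive combination of the base sums equals $\lambda_0u_0$, so all these sums vanish. Thus $w^\pm=0$ and $v_0=u_0=0$.

If a stage has input $u=0$, then $v_1\le0$, $v_2\ge0$, $v_3\le0$, $v_4\ge0$ and $v_5\le0$. Also

$$0\le-v_1\le(Mw)_i\le-v_4\le0\quad(h_i\ge0),\qquad0\le-v_5\le(Mw)_i\le0\quad(h_i<0).$$

Both signs of $h_i$ occur, so $w=0$ and $v_1=v_4=v_5=0$. It follows that $v_3=v_2=0$. By induction $\boldsymbol\beta=0$, and there is no separation.

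**Step 4: a lower bound for the marginal likelihood.** On $\mathcal B$ the likelihood is at least $\Lambda(d/4)^ne^{-O(p)}=e^{-o(B)}$, where the second factor covers the extra observations. The base coefficients contribute prior mass $e^{-O(p)}$. Since $|\beta_1|\le d+2pu_\tau^*$, the intercept contributes at least $e^{-O(k\log k)}$. By (1), each coefficient of stage $t$ contributes at least $c(u_t^*)^{-\nu}/(mH)$.

As $\tau\to\infty$,

$$(m+5)\sum_{t=1}^\tau\log u_t^*\sim\frac{m\tau^2}2\log H\sim(1-\epsilon)^2\,\frac{k^2\log k}4,\tag{D.2}$$

and $(m+5)\tau\log(mH/c)$ is of smaller order. By (A.1),

$$p(\mathbf y)\ge\exp\{-((1-\epsilon)^2+o(1))B\}.\tag{D.3}$$

**Step 5: an exponential moment.** Each multiplicity is at least the corresponding weight, and $\Lambda(t)=e^{t/2}/(2\cosh(t/2))\le1$. So (D.1) gives

$$e^{-\lambda_\tau u_\tau/2}\,p(\mathbf y\mid\boldsymbol\beta)\le2^{-2N\rho}\prod_\zeta\operatorname{sech}(\zeta/2).\tag{D.4}$$

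Here $\zeta$ runs over the $2N+1$ quantities $\alpha+(Gw^\pm)_i$ and $\alpha+\mathbf 1^Tw^++v_0$, whose observations all have weight at least one.

As a function of $(\alpha,w^+,w^-)$, this vector of quantities has absolute Jacobian $(\det G)^2(N/d-1)\ge(g/4)^N$. Integrate (D.4) over these variables first, bounding their prior densities by constants. Then integrate over the remaining coefficients. The result is

$$p(\mathbf y)\,E(e^{-\lambda_\tau u_\tau/2}\mid\mathbf y)\le C^p\,2^{-2N\rho}g^{-N}.$$

We have $2N\rho\ge(1-\epsilon/4)n-p$. We also have

$$N\log g\ge(1-\epsilon/2)\frac p2\log n-o(B).$$

For $p\le n/\log^2n$ this holds because $p\log n=o(B)$. For larger $p$ it holds because $\log g\sim\log n$ and $2N\sim(1-\epsilon/2)p$. Hence $C^p2^{-2N\rho}g^{-N}\le e^{-(1-\epsilon/2-o(1))B}$. Dividing by (D.3) gives, for large $n$,

$$E(e^{-\lambda_\tau u_\tau/2}\mid\mathbf y)\le e^{-\epsilon B/2}.$$

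Put $R=1/\lambda_\tau$. Markov's inequality gives $P(u_\tau\le R\mid\mathbf y)\le e^{(1-\epsilon B)/2}$. If the mean exists, Jensen's inequality gives $E(u_\tau\mid\mathbf y)\ge\epsilon BR\ge R$. Finally,

$$\log R=\tau\log H-O(\log n)=(1-\epsilon+o(1))L.$$

Letting $\epsilon$ tend to zero sufficiently slowly proves Theorem 2. Its existence statements follow from Section 2.1.

For means, Corollary 1 follows from Theorem 1 with $\gamma=1$ and Theorem 2(b). For medians, the upper bound follows from Theorem 1 with $\gamma=\nu/2$ and Markov's inequality, since that moment is always finite. The lower bound again follows from Theorem 2(b). $\square$

### E Proof of Theorem 3

Take $k$ from Appendix A with $\Gamma=n\log2/(\nu+1)$.

**Upper bound.** As before, assume there are exactly $p$ columns. Let $\widehat{\boldsymbol\beta}$ be a global mode, and put $b_l=1+|\widehat\beta_l|$ and $b_{(p+1)}=1$. Comparison with $\boldsymbol\beta=0$ shows that both $p(\mathbf y\mid\widehat{\boldsymbol\beta})$ and $\prod_lf_l(\widehat\beta_l)/f_l(0)$ are at least $2^{-n}$. Therefore

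$$\min_i\mathbf z_i^T\widehat{\boldsymbol\beta}\ge-n,\qquad(\nu+1)\sum_{j=1}^k\log b_{(j)}\le n\log2+Ck.\tag{E.1}$$

Let $S$ index the $j$ largest $b_l$, and fix a closed orthant containing $\widehat{\boldsymbol\beta}$. Consider the vectors in this orthant that agree with $\widehat{\boldsymbol\beta}$ outside $S$ and satisfy

$$\mathbf z_i^T\boldsymbol\beta\ge\min(\mathbf z_i^T\widehat{\boldsymbol\beta},\log n)\quad\text{for all }i.$$

They form a pointed polyhedron in $\mathbb R^S$, with constant terms at most $2nb_{(j+1)}$ in absolute value.

Write $\widehat{\boldsymbol\beta}$ as a convex combination $\boldsymbol\beta'$ of vertices plus a recession direction. Both terms lie in the chosen orthant, so $|\beta_l'|\le|\widehat\beta_l|$ for all $l$. The likelihood at $\boldsymbol\beta'$ is at least $\Lambda(\log n)^n\ge e^{-1}$ times that at $\widehat{\boldsymbol\beta}$. Optimality gives $\prod_lf_l(\beta_l')/f_l(\widehat\beta_l)\le e$, and every factor is at least one. Applying (1) and (A.2) to the largest coordinate yields

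$$b_{(1)}\le Cn^2j^{j/2}b_{(j+1)},\qquad0\le j\le p,$$

where the case $j=0$ is trivial.

If $k=p$, take $j=p$. Otherwise average the logarithms over $0\le j<k$ and use (E.1) to obtain

$$\log b_{(1)}\le\frac{k\log k}4+\frac\Gamma k+O(\log n).$$

In both cases (A.1) gives $\log b_{(1)}\le(1+o(1))\widehat L$.

**Lower bound.** Use the datasets of Appendix D with the present $k$, and with $p$ replaced by $\min(p,\lfloor n^{2/3}\rfloor)$. Then $2N\rho\ge(1-\epsilon/4-o(1))n$. Consider the objective

$$p(\mathbf y\mid\boldsymbol\beta)\prod_lf_l(\beta_l)/f_l(0).$$

By (D.4), it is at most $e^{1/2}2^{-2N\rho}$ wherever $u_\tau\le1/\lambda_\tau$.

At the center of $\mathcal B$, the likelihood, the base and the intercept together contribute $e^{-o(n)}$. By (1), (D.2) and (A.1), the stages contribute at least $2^{-((1-\epsilon)^2+o(1))n}$. For large $n$ the objective there exceeds $e^{1/2}2^{-2N\rho}$. So every global mode has

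$$u_\tau>1/\lambda_\tau=e^{(1-\epsilon+o(1))\widehat L}.$$

Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. $\square$
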